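# Leaving Little Gold Behind: FDR-Controlled Recovery of Approximate Markov Blankets under Rapid Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X methods control the false discovery rate (FDR) whatever the response, but do not say whether the selected variables explain that response. We give a procedure with both guarantees. The observations are i.i.d. and the law of the $p$ covariates is known. The response has conditional second moment at most one and is otherwise arbitrary. The procedure wraps around any prediction algorithm and controls the FDR at level $q$ in finite samples. The expected variance of the regression function left unexplained by its selections is at most the average excess risk of the algorithm plus $4\tau k\log(2ep/qk)/n$. Here $k$ is the number of relevant variables, and $\tau$ is the relaxation time of the Gibbs sampler for the covariates, in the worst case over conditioning on subsets of them. No minimum signal strength is needed. Given a sampler for the single-variable conditionals, a Monte Carlo version has cost polynomial in $n$, $p$ and $\tau$.

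Mixing is also necessary. Allowing some covariates to be adjusted for rather than tested, we show that for every covariate law the constant $4\tau$ in our oracle inequality is optimal within a factor $2/(1-q)$. For $q<1/2$, the worst-case price of FDR control is quasi-polynomial in $p$ if and only if $\tau$ is. For Gaussian autoregressive covariates, testing overlapping windows removes the dependence on the autocorrelation, whereas no nontrivial partition into disjoint groups does.

**Keywords.** False discovery rate, Markov blanket, model-X inference, Gibbs sampler, Poisson equation, e-values, oracle inequality

## 1 Introduction

### 1.1 What stays in the river

A scientist who reports a list of variables would like to make two claims: few of them are irrelevant, and little that is relevant was left out. Candès, Fan, Janson and Lv (2018) showed how to make the first claim without modeling the response $Y$, provided that the law $F$ of the covariates $X=(X_1,\dots,X_p)$ is known.

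Their stated target was more ambitious. It was the Markov blanket, a smallest set of covariates that carries all the information in $X$ about $Y$. To make the problem tractable, they test each variable given all the others, and point out that the two formulations agree under mild regularity conditions.

That agreement says nothing about finite samples. Each variable may be almost redundant given the others, even though together they determine the response. All the tests are then powerless. The same authors return to this difficulty in their discussion of highly correlated covariates. It raises a basic question: *for which covariate laws can one select variables with FDR control and also explain an arbitrary response, and with how many observations?*

### 1.2 Our contribution in brief

The answer depends on how quickly the Gibbs sampler for $F$ mixes. Let $\tau$ be its relaxation time, in the worst case over holding some coordinates fixed. Let $U(R)$ be the variance of the regression function that a set $R$ of variables leaves unexplained. We assume i.i.d. observations, a known $F$ and a normalized second moment for the response.

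- **Selection costs little more than prediction.** Our procedure, the *Gibbs filter*, controls the FDR and returns a set $R_n$ with
$$\mathbb E\,U(R_n)\le\text{average excess risk of the learner}+\frac{4\tau k}{n}\log\frac{2ep}{qk}.$$
The learner is arbitrary, and its risk enters with constant one. For bounded $\tau$, the last term has the order of the error of sparse linear regression. A more general oracle inequality covers responses that are not sparse.

- **Mixing is necessary.** When adjustment covariates are allowed, the constant in the oracle inequality is optimal within a factor $2/(1-q)$ for every $F$. For $q<1/2$, slow mixing defeats every valid procedure, even one that is handed the true regression function.

- **Overlapping groups handle strong local correlation.** For a Gaussian AR(1) design and windows of about twice the correlation length, the bound holds with $\tau=5$ whatever the autocorrelation.

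The method has one main idea. We take the part of the prediction that uses unselected variables and solve the Poisson equation of the Gibbs sampler for it. This divides it exactly into one piece per variable, and each piece gives a valid bet against that variable's null hypothesis. While the current selection is inadequate, the bets gain in total. Null variables gain nothing on average, and a relevant variable can gain only a bounded amount before it is selected. So the selection cannot stay inadequate for long.

### 1.3 Relationship with earlier work

**Power of model-X methods.** Detailed power analyses mostly concern linear models (Liu and Rigollet, 2019; Spector and Janson, 2022; Wang and Janson, 2022) or one hypothesis at a time (Katsevich and Ramdas, 2022). Li and Fithian (2021) prove negative results for fixed-X knockoffs. Our lower bounds apply to all valid procedures.

The knockoffs+ filter of Barber and Candès (2015) cannot satisfy our upper bound when $q<1/2$. It selects either nothing or at least $1/q$ variables. With one relevant variable, it therefore makes a selection with probability at most $q/(1-q)$, however large $n$ is.

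**Explaining the response.** Abramovich et al. (2006) showed that FDR thresholding is a near-optimal estimator in the Gaussian sequence model. Our oracle inequality is an analogue, without their sharp constants, for arbitrary responses and dependent covariates. Azadkia and Chatterjee (2021) select a sufficient set of variables without a model, but do not control false selections. Peters (2015) studies the qualitative intersection property behind uniqueness of the blanket. Wan et al. (2026) examine the use of blankets for prediction. We know of no earlier guarantee that combines finite-sample FDR control with a bound on $U$ for arbitrary responses, or that ties this problem to mixing.

**Borrowed ingredients.** Conditional resampling is from the conditional randomization test of Candès et al. (2018). It has been combined with black-box predictors by Tansey et al. (2022), Zhang and Janson (2020) and Reyero-Lobo et al. (2026). Model-X testing by betting is due to Shaer et al. (2023) and Grünwald et al. (2024). We select with the e-BH rule of Wang and Ramdas (2022); Fischer et al. (2024) study its time-uniform control. The Poisson equation for the Gibbs sampler is standard in Stein's method (Bresler and Nagaraj, 2019). Variance factorization and bisection come from the study of spin systems (Martinelli, 1999; Caputo et al., 2015).

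### 1.4 Outline of the paper

Section 2 defines the problem. Section 3 presents the procedure and its guarantees. Section 4 proves the lower bounds, and Section 5 treats overlapping groups. Section 6 lists open questions. Two computations are deferred to the appendices.

## 2 Problem statement

We observe i.i.d. copies $(X^{(t)},Y^{(t)})$, $t=1,\dots,n$, of $(X,Y)$. All variables take values in standard Borel spaces. The law $F$ of $X$ is known and is not a point mass.

A set $S_0\subset[p]$ of *adjustment covariates*, possibly empty, is always used and never tested. The candidates for selection are $J=[p]\setminus S_0$. A candidate $j$ is *null* if $Y$ is independent of $X_j$ given $X_{-j}$. Equivalently, the conditional mutual information
$$I_j=I(Y;X_j\mid X_{-j})$$
vanishes. Let $\mathcal H_0$ be the set of nulls and $k=|J\setminus\mathcal H_0|$. For $R\subset J$, put $\mathrm{FDP}(R)=|R\cap\mathcal H_0|/(|R|\vee1)$. The FDR is its expectation, and the target level is $q\in(0,1)$.

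To measure what a selection explains, fix a map $\varphi$ into a separable real Hilbert space, with norm $|\cdot|$ and inner product written as a dot. Put $Z=\varphi(Y)$ and $\mu(X)=\mathbb E(Z\mid X)$. Our only assumption on the response is
$$\mathbb E(|Z|^2\mid X)\le1.\tag{2.1}$$
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(F)$. For $D\subset[p]$, define
$$E_Df=\mathbb E\big(f(X)\mid X_{-D}\big),\qquad V_D(f)=\|f-E_Df\|^2,$$
and abbreviate these to $E_j$ and $V_j$ when $D=\{j\}$.

**Definition 2.1.** The variance left unexplained by $R\subset J$ is $U(R)=V_{J\setminus R}(\mu)$.

Thus $U(R)$ is the smallest excess squared-error risk of a predictor that uses only $X_{R\cup S_0}$. It decreases as $R$ grows.

For a regression problem, take $Z=Y$ after rescaling. For any real $Y$, one may instead take $\varphi(y)=\mathbf 1\{y\le\cdot\}\in L^2(\nu)$, where $\nu$ is a probability measure with full support. Then (2.1) is automatic, and $U(R)=0$ exactly when $Y$ is independent of $X$ given $X_{R\cup S_0}$. A set with small $U$ is in this sense an approximate Markov blanket.

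**Definition 2.2.** The relaxation time $\tau(F)\in[1,\infty]$ is the smallest constant such that
$$V_D(f)\le\tau(F)\sum_{j\in D}V_j(f)\tag{2.2}$$
for every $D\subset[p]$ and every real $f\in L^2(F)$.

This is the Poincaré inequality of the Gibbs sampler that refreshes each coordinate in $D$ at rate one and holds the others fixed. It extends to Hilbert-valued $f$ by summing over a basis. Here are three examples.

- For independent covariates, $\tau(F)=1$ by the Efron–Stein inequality.
- For Gaussian covariates, $\tau(F)=1/\lambda$, where $\lambda$ is the least eigenvalue of the precision matrix scaled to unit diagonal. See Amit (1996) and Appendix A.
- Consider ferromagnetic Ising models with degree at most $\Delta$, interactions at most $\beta$ and arbitrary external fields. If $(\Delta-1)\tanh\beta<1$, the spectral gap is bounded below by a constant depending only on $\Delta$ and $\beta$ (Mossel and Sly, 2013, Theorem 1). Conditioning changes only the fields, so $\tau(F)$ is bounded independently of $p$.

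Finally, a *learner* is any rule that produces a predictor $f_t$ of $Z$ from the first $t-1$ observations, with $\mathbb E\|f_t\|^2<\infty$. It may use outside data, and it need not be consistent.

## 3 Methodology

In this section, $\tau$ is a known finite upper bound on $\tau(F)$.

### 3.1 Dividing a prediction among the variables

Let $H_D=\sum_{j\in D}(I-E_j)$, the negative generator of the Gibbs sampler on $D$.

**Lemma 3.1.** *Let $f\in L^2(F)$ and $g=f-E_Df$. There is a unique $h\in L^2(F)$ with $E_Dh=0$ and*
$$H_Dh=g.\tag{3.1}$$
*It satisfies $\sum_{j\in D}V_j(h)\le\tau\|g\|^2$.*

*Proof.* For $j\in D$ we have $E_DE_j=E_D$, so $H_D$ maps the kernel of $E_D$ into itself. It is bounded and self-adjoint. On that kernel, (2.2) gives
$$\langle u,H_Du\rangle=\sum_{j\in D}V_j(u)\ge\|u\|^2/\tau.$$
Hence $H_D$ is invertible there, and its inverse has norm at most $\tau$. Finally, $\sum_{j\in D}V_j(h)=\langle H_D^{-1}g,g\rangle\le\tau\|g\|^2$. ∎

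The pieces $h-E_jh$ sum to $g$, and the $j$th has mean zero given $X_{-j}$.

To see why we use $h$ in place of $f$, let the covariates be independent uniform signs and $D=[p]$. Then $H_D$ multiplies a monomial of degree $r$ by $r$. Suppose the learner errs by $\sqrt\varepsilon\,x_1\cdots x_p$. In a test based on $f$, this error adds noise of variance of order $\varepsilon$ for every variable. In a test based on $h$, the variance is of order $\varepsilon/p^2$.

### 3.2 The procedure

**Algorithm 1 (Gibbs filter).** Start with $R_0=\emptyset$ and $W_{j,0}=1$ for $j\in J$. For $t=1,2,\dots$, do the following.

1. Put $D=J\setminus R_{t-1}$, and solve (3.1) for $f=f_t$.
2. Write $(X,Z)$ for the $t$th observation. For each $j\in D$, form $X^{[j]}$ by redrawing $X_j$ from its conditional law given $X_{-j}$. Set
$$z_j=\frac1{2\tau}\,Z\cdot\big(h(X)-h(X^{[j]})\big),\qquad W_{j,t}=W_{j,t-1}(1+\tanh z_j).$$
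3. For $j\in R_{t-1}$, keep $W_{j,t}=W_{j,t-1}$.
4. Let $R_t$ be the largest set $R\subset J$ such that $W_{j,t}\ge p/(q|R|)$ for all $j\in R$.

A union of sets with the property in step 4 has that property too, so $R_t$ is well defined. By step 3, $R_{t-1}\subset R_t$.

Step 1 is sometimes explicit. For centered Gaussian covariates with precision $\Omega$ and $f(x)=b^\top x$, one may use
$$h(x)=\sum_{j\in D}\Omega_{jj}(\Omega_{DD}^{-1}b_D)_j\,x_j.$$
This differs from the solution in Lemma 3.1 by a function of $x_{-D}$, which cancels in step 2. Section 3.5 treats the general case.

### 3.3 FDR control

**Theorem 3.2.** *For every response and every learner,*
$$\mathbb E\sup_{t\ge0}\mathrm{FDP}(R_t)\le q.$$
*This remains true if $h$ is replaced by any function chosen from the past. In particular, it requires neither (2.1) nor a correct value of $\tau$.*

*Proof.* Let $j$ be null. Given the past and $(X_{-j},Y)$, the $j$th coordinates of $X$ and $X^{[j]}$ are i.i.d. Exchanging them changes the sign of $z_j$. Thus $\tanh z_j$ has conditional mean zero, and $W_{j,t}$ is a nonnegative martingale. Its limit $W_{j,\infty}$ has mean at most one.

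If $j\in R_t$, then $W_{j,\infty}=W_{j,t}\ge p/(q|R_t|)$. Hence, for every $t$,
$$\mathrm{FDP}(R_t)\le\frac qp\sum_{j\in\mathcal H_0}W_{j,\infty}.$$
Taking expectations completes the proof. ∎

### 3.4 What the selected variables explain

**Theorem 3.3.** *Assume (2.1) and $\tau(F)\le\tau<\infty$. For every learner and every $n$,*
$$\mathbb E\,U(R_n)\le\frac1n\sum_{t=1}^n\mathbb E\|f_t-\mu\|^2+4\tau\min_{T\subset J}\Big\{\frac{|T|}n\log\frac{2ep}{q|T|}+\sum_{j\in J\setminus T}I_j\Big\}.\tag{3.2}$$
*The first term in braces is zero when $T=\emptyset$. Taking $T=J\setminus\mathcal H_0$ bounds the last term by $4\tau k\log(2ep/qk)/n$.*

The proof rests on three lemmas. Write $\mathbb E_{t-1}$ for expectation given everything that precedes the $t$th observation, including $f_t$. Put $G_{j,t}=\log(W_{j,t}/W_{j,t-1})$.

**Lemma 3.4.** *With $D=J\setminus R_{t-1}$,*
$$4\tau\sum_{j\in J}\mathbb E_{t-1}G_{j,t}\ge\|\mu-E_Df_t\|^2-\|\mu-f_t\|^2.$$

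*Proof.* We use the inequality
$$\log(1+\tanh z)=z-\log\cosh z\ge z-z^2/2.$$
Given $(X,Y)$, the mean of $h(X^{[j]})$ is $E_jh(X)$. With $g=f_t-E_Df_t$, equation (3.1) therefore gives
$$\sum_{j\in D}\mathbb E_{t-1}z_j=\frac{\langle\mu,H_Dh\rangle}{2\tau}=\frac{\langle\mu,g\rangle}{2\tau}.$$

Next, $X^{[j]}$ is independent of $Y$ given $X$, and $\mathbb E_{t-1}|h(X)-h(X^{[j]})|^2=2V_j(h)$. By (2.1) and Lemma 3.1,
$$\frac12\sum_{j\in D}\mathbb E_{t-1}z_j^2\le\frac1{4\tau^2}\sum_{j\in D}V_j(h)\le\frac{\|g\|^2}{4\tau}.$$

The left side of the lemma is thus at least $2\langle\mu,g\rangle-\|g\|^2$. This equals the right side, because $g$ is orthogonal to $E_Df_t$. ∎

**Lemma 3.5.** *For every $j\in J$ and every $t$, we have $\mathbb E_{t-1}G_{j,t}\le I_j$.*

*Proof.* If $j$ is already selected, then $G_{j,t}=0$. Otherwise, let $P$ be the law of $(X,X^{[j]},Y)$. Let $Q$ be the law obtained by drawing $Y$ from its conditional law given $X_{-j}$ alone. Then $\mathrm{KL}(P\|Q)=I_j$.

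Under $Q$, the variable $z_j$ is symmetric, so $\mathbb E_Q(1+\tanh z_j)=1$. The claim follows from the Donsker–Varadhan inequality $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G$. ∎

**Lemma 3.6.** *For every nonempty $T\subset J$, with probability one,*
$$\sum_{j\in T}\log W_{j,n}\le|T|\log\frac{2ep}{q|T|}.$$

*Proof.* At any time $t\ge0$, the $i$th largest value $W_{j,t}$ among the unselected variables is less than $p/\{q(|R_t|+i)\}$. Otherwise the top $i$ unselected variables could be added to $R_t$, contradicting its maximality.

We now rank the variables. Give those selected at time $t\le n$ the ranks $|R_{t-1}|+1,\dots,|R_t|$, in decreasing order of $W_{j,t-1}$. Give the remaining variables the ranks $|R_n|+1,\dots,|J|$, in decreasing order of $W_{j,n}$.

An update at most doubles $W_j$, and $W_j$ is frozen after selection. By the first paragraph, the variable of rank $r$ has $W_{j,n}\le2p/(qr)$. The ranks are distinct, so the sum is at most $\sum_{r=1}^{|T|}\log(2p/qr)$. Now use $|T|!\ge(|T|/e)^{|T|}$. ∎

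*Proof of Theorem 3.3.* At step $t\le n$, the predictor $E_Df_t$ uses only the variables in $R_{t-1}\cup S_0$, and $R_{t-1}\subset R_n$. Hence $U(R_n)\le\|\mu-E_Df_t\|^2$. Apply Lemma 3.4, sum over $t$ and take expectations:
$$n\,\mathbb E\,U(R_n)\le\sum_{t=1}^n\mathbb E\|f_t-\mu\|^2+4\tau\sum_{j\in J}\mathbb E\log W_{j,n}.$$
Bound the terms with $j\in T$ by Lemma 3.6. Bound each remaining term by $nI_j$, using Lemma 3.5. ∎

The proof also supplies a predictor. By convexity, the average of the functions $E_Df_t$ over $t\le n$ has expected excess risk at most the right side of (3.2). It uses only selected variables and adjustment covariates.

Any prediction guarantee now becomes a selection guarantee. For example, suppose that $Z=Y\in[-1,1]$, and let $\mathcal F$ be a finite class of functions with values in $[-1,1]$. Exponential weighting has cumulative squared-error regret at most $8\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). With this learner,
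$$\mathbb E\,U(R_n)\le\min_{f\in\mathcal F}\|f-\mu\|^2+\frac{8\log|\mathcal F|+4\tau k\log(2ep/qk)}n.$$

Suppose further that the covariates are binary and that the response depends, in any way at all, on $k\ge1$ unknown ones. Let $\mathcal F$ contain all functions of $k$ coordinates with values on a regular grid of $\lceil\sqrt n\rceil+1$ points. Then
$$\mathbb E\,U(R_n)\le\frac{1+8\cdot2^k\log(\sqrt n+2)+12\tau k\log(2ep/qk)}n.$$
This particular learner is not computationally efficient. The bound, however, needs no condition on individual effects or on marginal associations.

### 3.5 Computation

The Poisson equation can be solved by simulation without affecting validity. Since $|\mu|\le1$, we may project the predictions onto the unit ball without increasing their error. Set
$$K=\lceil p\tau\log(4n)\rceil,\qquad N=2nK^2.$$
To evaluate $h$ at $x$, run the random-scan Gibbs sampler on $D$ from $x_0=x$, and compute $|D|^{-1}\sum_{s<K}f_t(x_s)$. Average this over $N$ independent runs. Use independent runs at each of the points $X$ and $X^{[j]}$.

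**Proposition 3.7.** *This version satisfies the FDR bound of Theorem 3.2. Under the assumptions of Theorem 3.3, it satisfies (3.2) with $1/n$ added to the right side. It uses $O(n^2pK^3)$ predictor evaluations and draws from single-variable conditional laws.*

The proof is in Appendix B.

## 4 Why mixing is necessary

In this section $Z=Y\in\{-1,1\}$, so a response is specified by its mean $\mu$. Call a possibly randomized procedure *valid* if its FDR is at most $q$ for every such response. In Theorems 4.1 and 4.2, the procedure may be designed for the very response on which we evaluate it. These theorems therefore apply even when the learner is perfect.

Let $P_\mu$ be the law of the $n$ observations. If $|\mu|,|\mu'|\le1/2$, the divergence per observation is at most $\mathbb E\{(\mu-\mu')^2/(1-\mu'^2)\}$, by comparison with the chi-square divergence. Pinsker's inequality gives
$$\mathrm{TV}(P_\mu,P_{\mu'})\le\sqrt{2n/3}\,\|\mu-\mu'\|.\tag{4.1}$$

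### 4.1 The constant in the oracle inequality

With $f_t=\mu$ and $T=\emptyset$, inequality (3.2) reads $\mathbb E\,U(R_n)\le4\tau\sum_{j\in J}I_j$.

**Theorem 4.1.** *Fix $F$, $n$ and $0\le a<2(1-q)\tau(F)$. There are an adjustment set $S_0$ and a response for which every valid procedure has*
$$\mathbb E\,U(R)>a\sum_{j\in J}I_j.$$

*Proof.* Choose $\tau'<\tau(F)$ with $a<2(1-q)\tau'$. There are $D$ and $f$ with $V_D(f)>\tau'\sum_{j\in D}V_j(f)$. Both sides are continuous in $L^2$, so we may take $f$ bounded. Let $J=D$, let $g$ be $f-E_Df$ scaled to norm one, and put $\mu=\theta g$.

Under $P_0$ every candidate is null, so $P_0(R\ne\emptyset)\le q$. Also $U(\emptyset)=\theta^2$. As $\theta\to0$, (4.1) gives
$$\mathbb E\,U(R)\ge(1-q-o(1))\theta^2,$$
uniformly over valid procedures. A Taylor expansion of the Bernoulli divergence gives $I_j=(1/2+o(1))\theta^2V_j(g)$. Since $\sum_{j\in D}V_j(g)<1/\tau'$, any sufficiently small $\theta$ will do. ∎

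### 4.2 Signals that can be predicted but not attributed

The last proof uses signals too weak to detect. Slow mixing also hides strong signals. Let $\kappa(F)\in[1,\infty]$ be the smallest constant such that
$$V_{A\cup B}(f)\le\kappa(F)\{V_A(f)+V_B(f)\}\tag{4.2}$$
for all disjoint $A,B\subset[p]$ and all $f\in L^2(F)$.

**Theorem 4.2.** *Let $q<1/2$. Suppose that $A$ and $B$ are disjoint and that*
$$V_{A\cup B}(f)>\kappa\{V_A(f)+V_B(f)\}$$
*for some $f$ and some $\kappa>0$. Take $J=A\cup B$. For all sufficiently large $n$, there is a response for which every valid procedure has*
$$\mathbb E\,U(R)\ge\frac{(1-2q)^3}{16}\cdot\frac\kappa n.$$

*Proof.* Again we may take $f$ bounded. Let $g$ be $f-E_Jf$ scaled to norm one, so that $V_A(g)+V_B(g)<1/\kappa$. Put
$$\delta=1-2q,\qquad\theta^2=\frac{\kappa\delta^2}{8n},\qquad\mu=\theta g.$$
For large $n$ we have $|\mu|\le1/2$.

Every variable in $A$ is null for the response with mean $E_A\mu$. By validity and (4.1),
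$$\mathbb E_\mu\frac{|R\cap A|}{|R|\vee1}\le q+\theta\sqrt{2nV_A(g)/3}.$$
The same bound holds for $B$. The two fractions add up to $\mathbf 1\{R\ne\emptyset\}$, so
$$P_\mu(R\ne\emptyset)\le2q+\sqrt{4n\theta^2/(3\kappa)}\le2q+\delta/2.$$
With probability at least $\delta/2$, nothing is selected, and then $U(R)=\theta^2$. ∎

A large $\kappa(F)$ is forced by a large $\tau(F)$.

**Proposition 4.3.** *Let $p\ge2$.*

*(a) For every $F$, we have $\kappa(F)\ge\tau(F)^{1/\lceil\log_2p\rceil}$.*

*(b) Suppose the variables split into two classes, and those in each class are independent given the other class. Then $\kappa(F)\ge\tau(F)$. This covers Markov chains and Markov random fields on bipartite graphs.*

*(c) If $F$ is a nondegenerate Gaussian law, then $\kappa(F)\ge\tau(F)/4$. This is witnessed by sets with $A\cup B=[p]$, so no adjustment covariates are needed.*

*Proof.* For (a), split $D$ into halves and apply (4.2) repeatedly. Singletons are reached after at most $\lceil\log_2p\rceil$ levels.

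For (b), split $D$ into its two classes $A$ and $B$. The conditional Efron–Stein inequality gives $V_A\le\sum_{j\in A}V_j$, and likewise for $B$. Thus (4.2) implies (2.2) with the same constant.

Part (c) is proved in Appendix A. ∎

Define the price of FDR control under $F$ by
$$C_q(F)=\sup_{S_0,\,n,\,\mu}\ \inf_{\text{valid procedures}}\ n\,\mathbb E_\mu U(R).$$
The infimum comes after $\mu$, so the difficulty of learning the response plays no part in this quantity.

**Corollary 4.4.** *For every $F$ with $p\ge2$, and every $q<1/2$,*
$$\frac{(1-2q)^3}{16}\,\tau(F)^{1/\lceil\log_2p\rceil}\le C_q(F)\le4\log(2e/q)\,p\,\tau(F).$$
*For fixed $q$ and any family of covariate laws, $C_q(F)$ is therefore at most $\exp\{(\log p)^{O(1)}\}$ if and only if $\tau(F)$ is. In cases (b) and (c) of Proposition 4.3, $C_q(F)$ is polynomial in $p$ if and only if $\tau(F)$ is.*

*Proof.* The lower bounds follow from Theorem 4.2 and Proposition 4.3. For the upper bound, apply Theorem 3.3 with $f_t=\mu$ and $T=J$. This procedure is valid for all other responses by Theorem 3.2. ∎

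### 4.3 Both factors are needed

We finally show that the product $\tau k$ in Theorem 3.3 cannot be reduced in general.

**Theorem 4.5.** *Let $q\le1/4$, $\tau\ge1$, $p=2k$, $n\ge\tau k^2/50$ and $S_0=\emptyset$. There are a law $F$ with $\tau(F)=\tau$, a predictor $f$, and a family of responses such that:*

- *each response has $k$ non-null variables and satisfies $\|f-\mu\|^2=k/(400n)$;*
- *every valid procedure has $\mathbb E\,U(R)\ge\tau k/(1400n)$ for some response in the family.*

*Proof.* Let $X$ consist of $k$ independent pairs of uniform signs, with correlation $\rho=1-1/\tau$ within each pair. For one pair, $H_{\{1,2\}}$ has the centered eigenfunctions $x_1+x_2$, $x_1-x_2$ and $x_1x_2-\rho$. Their eigenvalues are $1-\rho$, $1+\rho$ and $2$. The Efron–Stein inequality across pairs then gives $\tau(F)=\tau$.

Let $\sigma_l$ be a uniformly chosen member of the $l$th pair, and let $\bar\sigma_l$ be the other member. Put
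$$\theta^2=\frac\tau{200n},\qquad\mu_\sigma=\theta\sum_{l=1}^kx_{\sigma_l},\qquad f=\frac\theta2\sum_{j=1}^{2k}x_j.$$
Then $|\mu_\sigma|\le1/2$ and $\|f-\mu_\sigma\|^2=k\theta^2/(2\tau)=k/(400n)$. By (4.1), changing one $\sigma_l$ moves the law of the data by at most $1/10$ in total variation.

Define $u_j=\mathbf 1\{j\in R,\ |R|\ge k/2\}/(|R|\vee1)$, which lies in $[0,2/k]$. Averaging over $\sigma$, we obtain $\mathbb Eu_{\sigma_l}\le\mathbb Eu_{\bar\sigma_l}+1/(5k)$. Validity gives $\sum_l\mathbb Eu_{\bar\sigma_l}\le q$. Hence
$$\mathbb P(|R|\ge k/2)=\sum_j\mathbb Eu_j\le2q+1/5\le0.7.$$
When $|R|<k/2$, more than $k/2$ pairs are missed entirely, and $U(R)\ge k\theta^2/2$. So the average of $\mathbb E\,U(R)$ over $\sigma$ is at least $0.15\,k\theta^2\ge\tau k/(1400n)$. ∎

## 5 Highly correlated covariates

When individual variables cannot be resolved, the usual remedy is to test disjoint groups (Dai and Barber, 2016) or their representatives. Gablenz and Sabatti (2025) combine several resolutions. Our results give a criterion for choosing the groups, and show that it can be essential for them to overlap.

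Take $S_0=\emptyset$, and let $B_1,\dots,B_m$ cover $[p]$. Group $i$ is null if $Y$ is independent of $X_{B_i}$ given $X_{-B_i}$. Suppose that
$$V_D(f)\le\tau\sum_{i=1}^mV_{B_i\cap D}(f)\quad\text{for all }D\text{ and }f.\tag{5.1}$$
Run Algorithm 1 with one value $W_i$ per group and with $m$ in place of $p$. At each step, $D$ is the set of variables outside all the selected groups. Use $H_D=\sum_i(I-E_{B_i\cap D})$, and form $X^{[i]}$ by redrawing $X_{B_i\cap D}$.

**Theorem 5.1.** *Under (2.1) and (5.1), Theorems 3.2 and 3.3 hold for groups. Here the FDP counts groups, $U$ is evaluated at the union of the selected groups, $p$ is replaced by $m$, and $I_i=I(Y;X_{B_i}\mid X_{-B_i})$.*

*Proof.* A selected group has $B_i\cap D=\emptyset$ and contributes nothing to $H_D$. Lemmas 3.1 and 3.4 therefore hold with (5.1) in place of (2.2). By the chain rule,
$$I(Y;X_{B_i\cap D}\mid X_{-(B_i\cap D)})\le I_i.$$
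This gives Lemma 3.5, and also the symmetry of $z_i$ for a null group. Lemma 3.6 and the remaining steps are unchanged. ∎

**Proposition 5.2.** *Let $p\ge2$, and let $X$ be a stationary Gaussian AR(1) sequence with unit variance and autocorrelation $\rho\in[0,1)$. Put $\ell=\lceil1/(1-\rho)\rceil$.*

*(a) The nonempty windows $B_i=\{j\in[p]:|j-i\ell|<\ell\}$, $i\in\mathbb Z$, satisfy (5.1) with $\tau=5$.*

*(b) For any partition into two or more disjoint groups, the conclusion of Theorem 4.2 holds for procedures that control the group FDR at level $q<1/2$. It holds with every $\kappa<1/(1-\rho^2)$ and with a response that depends on a single variable.*

*Proof.* Part (a) is proved in Appendix A. For (b), treat each group as one variable. Some neighbors $j$ and $j+1$ lie in different groups. Let $A$ be the group of $j$, let $B$ be the rest, and take $f=x_j$. Then $V_{A\cup B}(f)=1$, $V_B(f)=0$ and $V_A(f)\le1-\rho^2$. Apply Theorem 4.2, using a truncation of $x_j$ as the bounded function. ∎

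The two parts concern different hypotheses, and that is the source of the gain. A signal on the boundary between two disjoint groups cannot be assigned to either one. With overlapping windows, every signal lies well inside some window.

## 6 Discussion

Knowing the covariate law is enough to control false discoveries. We have shown that the Gibbs sampler of that law determines whether the discoveries can also explain an arbitrary response. When it mixes rapidly, any prediction guarantee transfers to the selected set at a small additive cost. When it mixes slowly, some responses can be predicted but cannot be attributed to particular variables.

The results are theoretical, and we report no experiments. Several questions remain.

- *Is the price of FDR control always polynomially related to $\tau$ and $p$?* For general laws, Corollary 4.4 leaves a quasi-polynomial gap, which comes from the bisection argument.
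- *Must $\tau$ multiply the logarithm?* Theorem 4.5 matches the upper bound up to a factor depending on $q$ when $p=2k$. It does not address $p\gg k$.
- *Can the Poisson equation be solved cheaply?* The polynomial in Proposition 3.7 is large. Theorem 3.2 allows any approximation to $h$, so one could learn it from simulated covariates at no risk to validity.
- *What if $F$ is estimated?* Both of our guarantees use the exact conditional laws.

## Appendix A. Gaussian covariates

Let $X\sim\mathcal N(0,\Omega^{-1})$, and give $\mathbb R^p$ the norm $\|u\|_\Omega^2=u^\top\Omega u$. The map $u\mapsto f_u=u^\top\Omega X$ is an isometry onto the linear functions. Since $\mathrm{Cov}(f_u,X_j)=u_j$, the operator $I-E_B$ acts on linear functions as the $\Omega$-orthogonal projection $\Pi_B$ onto $\mathbb R^B$.

The hypothesis of the next lemma is the stable decomposition condition of Schwarz methods (Toselli and Widlund, 2005).

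**Lemma A.1.** *Let $B_1,\dots,B_m\subset D$. Suppose every $u\in\mathbb R^D$ can be written as $\sum_iu^i$, with $u^i\in\mathbb R^{B_i}$ and $\sum_i\|u^i\|_\Omega^2\le\tau\|u\|_\Omega^2$. Then $V_D(f)\le\tau\sum_iV_{B_i}(f)$ for all $f\in L^2(F)$.*

*Proof.* Given $X_{-D}$, the vector $X_D$ is Gaussian with precision $\Omega_{DD}$. So we may assume $D=[p]$. By Cauchy–Schwarz,
$$\|u\|_\Omega^2=\sum_i\langle\Pi_{B_i}u,u^i\rangle_\Omega\le\Big(\sum_i\|\Pi_{B_i}u\|_\Omega^2\Big)^{1/2}\sqrt\tau\,\|u\|_\Omega.$$
Thus $\sum_i\Pi_{B_i}\succeq I/\tau$.

The operator $E_B$ preserves each Wiener chaos and acts on the $r$th as $(I-\Pi_B)^{\otimes r}$ (Janson, 1997, Chapter 4). For $r\ge1$, this is at most $(I-\Pi_B)\otimes I^{\otimes(r-1)}$. Hence $\sum_i(I-E_{B_i})\succeq I/\tau$ on every nonconstant chaos. ∎

**The relaxation time.** Scale $\Omega$ to unit diagonal, and let $u$ be a Euclidean unit eigenvector for its least eigenvalue $\lambda$. Lemma A.1 with singletons gives $\tau(F)\le1/\lambda$. The function $f_u$ has variance $\lambda$, and $\sum_jV_j(f_u)=\lambda^2$. So $\tau(F)=1/\lambda$.

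**Proof of Proposition 4.3(c).** If we multiply the coordinates of $u$ by independent random signs, the expected squared $\Omega$-norm is one. So there is a partition $[p]=A\cup B$ with $\|u_A-u_B\|_\Omega^2\ge1$, while $\|u_A+u_B\|_\Omega^2=\lambda$. By the parallelogram law, we may assume $\|u_A\|_\Omega^2\ge1/4$.

Let $s$ be the minimum of $\|a-\Pi_Ba\|_\Omega^2$ over $a\in\mathbb R^A$ with $\|a\|_\Omega=1$. Then $0<s\le4\lambda$. A minimizer satisfies $\Pi_A\Pi_Ba=(1-s)a$. For $w=a-\Pi_Ba$, we get
$$\|w\|_\Omega^2=s,\qquad\Pi_Bw=0,\qquad\Pi_Aw=sa.$$
Therefore $V_{A\cup B}(f_w)/\{V_A(f_w)+V_B(f_w)\}=1/s\ge\tau(F)/4$. ∎

**Proof of Proposition 5.2(a).** For the AR(1) law,
$$(1-\rho^2)\|u\|_\Omega^2=\rho\sum_{j<p}(u_{j+1}-u_j)^2+\sum_jc_ju_j^2.$$
Here $c_j=(1-\rho)^2$ in the interior and $c_j=1-\rho$ at the two ends. In particular, $c_j\ge\ell^{-2}$.

Let $\chi_i(j)=(1-|j-i\ell|/\ell)_+$. These functions satisfy
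$$\sum_i\chi_i=1,\qquad\sum_i\chi_i^2\le1,\qquad\sum_i\{\chi_i(j+1)-\chi_i(j)\}^2\le2/\ell^2.$$
For $u\in\mathbb R^D$, put $u^i_j=\chi_i(j)u_j$. Then $u^i$ is supported on $B_i\cap D$, and
$$\sum_i(u^i_{j+1}-u^i_j)^2\le2(u_{j+1}-u_j)^2+4u_j^2/\ell^2,\qquad\sum_i(u^i_j)^2\le u_j^2.$$
It follows that $\sum_i\|u^i\|_\Omega^2\le5\|u\|_\Omega^2$, and Lemma A.1 applies. ∎

## Appendix B. Proof of Proposition 3.7

The runs started at $X$ and at $X^{[j]}$ are independent and follow the same rule. So $z_j$ is still symmetric whenever $Y$ is independent of $X_j$ given $X_{-j}$. The proofs of Theorem 3.2 and of Lemmas 3.5 and 3.6 are therefore unchanged. It remains to revisit Lemma 3.4.

Let $d=|D|\ge1$ and $M=d^{-1}\sum_{j\in D}E_j$, so that $H_D=d(I-M)$. On the kernel of $E_D$, we have $0\preceq M\preceq\{1-1/(d\tau)\}I$.

Up to a function of $x_{-D}$, which cancels in $z_j$, the simulation is unbiased for
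$$h_K=d^{-1}\sum_{s<K}M^sg,\qquad g=f_t-E_Df_t.$$
Its variance is at most $K^2/(d^2N)$. Since $\|g\|\le1$, the spectral theorem gives
$$H_Dh_K=g-M^Kg,\qquad\|M^Kg\|\le\frac1{4n},\qquad\sum_{j\in D}V_j(h_K)\le\tau\|g\|^2.$$
Using $\|\mu\|\le1$ and (2.1), we obtain
$$\sum_{j\in D}\mathbb E_{t-1}z_j\ge\frac{\langle\mu,g\rangle-1/(4n)}{2\tau},\qquad\frac12\sum_{j\in D}\mathbb E_{t-1}z_j^2\le\frac{\|g\|^2}{4\tau}+\frac{K^2}{4\tau^2N}.$$
So Lemma 3.4 holds with an error of at most $1/(2n)+K^2/(\tau N)\le1/n$. The proof of Theorem 3.3 then gives the stated bound.

Each of the $n$ steps uses $N$ runs of length $K$ from at most $p+1$ starting points. The total cost is $O(npNK)=O(n^2pK^3)$. ∎
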